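# Graph Surgery Without the Graph: Stable Predictors That Certify Themselves

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph surgery estimator protects a predictor against dataset shift, but it must be given the causal diagram. We determine exactly when a second environment can replace the diagram. Observed variables are finite, hidden confounding is arbitrary, and the second environment arises from a random change in the mutable mechanisms, which may be arbitrarily small. We give a finite list of formulas, written without reference to any graph, such that almost surely every formula that agrees across the two environments equals the surgery estimator. Faithfulness is not assumed. A graphical criterion guarantees that some formula agrees. When the criterion fails, every sound learner must abstain on almost every model with that diagram and sufficiently rich hidden variables, however many environments it sees. For shifts of intercepts we also prove a finite-sample error bound that is uniform over graphs and hidden variables.

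## 1 INTRODUCTION

A model trained at one hospital may rely on practices that the next hospital does not share. Subbaswamy, Schulam and Saria (2019) proposed to remove this dependence by predicting with an interventional distribution $P_{\mathbf M}(T\mid\mathbf Z)$, where $\mathbf M$ contains the *mutable* variables, whose mechanisms may change. Their graph surgery algorithm derives this distribution from a causal diagram. If the diagram is wrong the guarantee is lost, and in their own study of real data the diagram had to be posited.

For example, suppose we predict recovery $T$ from a prescription $M$ and the drug's blood level $L$. Unrecorded severity affects both $M$ and $T$, and prescribing policy varies between hospitals. If the drug acts only through $L$, and severity does not affect $L$ directly, surgery yields the front-door formula
$$P_m(l,t)=P(l\mid m)\sum_{m'}P(m')P(t\mid m',l).\tag{1}$$
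Neither premise can be checked on data from one hospital.

Now evaluate the right side of (1) at two hospitals whose policies differ by a random amount, and suppose the results agree. We show that (1) is then correct, whatever the true graph is. The formula is analytic in the policy, so agreement at a random policy implies agreement at all policies. These include policies that almost always prescribe $m$. Such a policy is nearly an experiment, and the formula then nearly returns the outcome of that experiment.

The last step fails for some identification formulas, which can be invariant and still wrong (Section 5). We therefore ask which surgery estimators can be learned without a diagram, by any method.

**Contributions:** We give an algorithm that needs no graph and is sound for every causal model with positive mechanisms (Theorem 1). It answers whenever the unknown diagram satisfies the *core criterion* (Theorem 2). Our main result is the converse: no sound learner does better on any diagram (Theorem 3). The criterion covers the example diagrams of the original paper, and with one mutable variable it holds for the full post-surgery distribution whenever the diagram would identify it. We also give a uniform finite-sample bound (Theorem 4) and show that the mutable set can often be learned too (Proposition 2).

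## 2 RELATED WORK

Later analyses of graph surgery study its worst-case risk (Subbaswamy et al., 2022; Liu et al., 2023), and Kühne et al. (2026) study related games for invariant sets. We take the surgery estimator as the target and ask what is needed to learn it.

Invariant causal prediction (Peters et al., 2016) and graph pruning (Rojas-Carulla et al., 2018) need no diagram, but they only test conditional distributions. I-SPEC (Subbaswamy and Saria, 2020) reaches interventional distributions by first learning a partial ancestral graph, for which complete identification algorithms are now known (Jaber et al., 2022; Chen and Mooij, 2026). This route assumes faithfulness and cannot find (1).

Other methods validate one kind of formula with an auxiliary variable. Entner et al. (2013), Shah et al. (2022) and De Bartolomeis et al. (2025) treat covariate adjustment. Closest to us are Bhattacharya and Nabi (2022), who confirm the front-door conditions by testing a Verma constraint against an anchor variable; see also Bhattacharya et al. (2026). They assume a known mediator and faithfulness for Verma constraints, and their condition is sufficient only. We allow several mutable variables and conditional queries, place the genericity on the shift alone, and prove a converse against all learners. Random mechanisms were used by Karlsson and Krijthe (2023) to detect confounding.

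Our proofs borrow several ideas. The cut operation below is that of Tian and Pearl (2002a), called primal fixing by Bhattacharya et al. (2022), here applied without a graph. Soundness combines the bounds of Manski (1990), identification at infinity (Heckman, 1990), and a null-set argument in the style of Meek (1995). The converse uses parity constructions like those of Shpitser and Pearl (2006) and the dimension theorem of Evans (2018).

## 3 METHODS

Section 3.1 sets up the problem, Section 3.2 gives the estimator, and Section 3.3 states its guarantees.

### 3.1 Preliminaries

**Notation:** The observed variables $\mathbf O$ have finite state spaces of size at least two, and $\mathcal X$ is their product. For an acyclic directed mixed graph (ADMG) $\mathcal G$, write $\mathcal G[\mathbf B]$ for the subgraph induced by $\mathbf B$. Its *districts* are the components formed by its bidirected edges. The set $pa(\mathbf B)$ contains all parents in $\mathcal G$ of members of $\mathbf B$, and may meet $\mathbf B$. The *family* of $\mathbf B$ is $fa(\mathbf B)=\mathbf B\cup pa(\mathbf B)$.

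**Causal Models:** A model consists of a DAG on $\mathbf O$, hidden variables $(U_V)_{V\in\mathbf O}$ with an arbitrary joint law, and mechanisms $p_V(x_V\mid x_{pa(V)},U_V)$ bounded below by a positive constant. Define
$$Q[\mathbf B](x)=\mathbb E\prod_{V\in\mathbf B}p_V(x_V\mid x_{pa(V)},U_V).$$
The observed law is $Q[\mathbf O]$ and the post-surgery law is $P_{\mathbf M}=Q[\mathbf O\setminus\mathbf M]$. The model *has diagram* $\mathcal G$ if its DAG is contained in $\mathcal G$, and $U_{\mathbf B}$ is independent of $U_{\mathbf B'}$ whenever $\mathbf B,\mathbf B'$ are disjoint and joined by no bidirected edge.

A *query* is a table $P_{\mathbf M}(\mathbf Y\mid\mathbf Z)$, with $\mathbf M,\mathbf Y,\mathbf Z$ disjoint and $\mathbf Y\ne\emptyset$. It involves no mutable mechanism, so it is the same in every environment. To predict $T$ we take $\mathbf Y=\{T\}$. If $T$ is mutable, we use a query as a likelihood for $T$.

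**Random Shifts:** Write $P^0$ for the source law.

**Definition 1 (Random shift).** A *shift family* replaces the mechanisms of $\mathbf M$ by positive mechanisms indexed by $\lambda$ in a connected open set $\Lambda\subseteq\mathbb R^k$. We require that the observed law $P^\lambda$ is real analytic in $\lambda$, and that $\sup_\lambda P^\lambda(\mathbf M=\mathbf m)=1$ for each $\mathbf m$. A *random shift* draws $\lambda$ from any density on $\Lambda$.

The learner knows neither the family nor $\lambda$. The density may be concentrated on a tiny ball, so no observed environment need resemble an experiment. There are two main examples.

- A *free shift*, for finite hidden variables, lets each table $p_M(\cdot\mid x_{pa(M)},u_M)$ range over all positive tables.
- A *tilt* replaces $p_M(b\mid\cdot)$ by $w_M(b)p_M(b\mid\cdot)/\sum_c w_M(c)p_M(c\mid\cdot)$, where $w_M$ is a positive probability vector. For binary $M$ this shifts one intercept on the logit scale. Analyticity is checked in Lemma 5.

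### 3.2 The Graph-Free Surgery Estimator

Let $q$ be a positive distribution on variables $\mathbf B$, possibly indexed by the values of variables cut earlier. We use two operations.

- **Sum.** Marginalize a variable outside $\mathbf M\cup\mathbf Y\cup\mathbf Z$.
- **Cut.** Choose $M\in\mathbf M\cap\mathbf B$, any ordering of $\mathbf B$, and any set $\mathbf K$ with $M\in\mathbf K\subseteq\mathbf B$. Put $k=\prod_{V\in\mathbf K}q(x_V\mid\text{predecessors of }V)$, and replace $q$ by
$$q'=\frac qk\sum_{x_M}k.\tag{2}$$
This is a table on $\mathbf B\setminus\{M\}$, indexed by the value of $M$ that remains in $q/k$.

**Definition 2 (Formula).** A *formula* $\varphi$ applies a sequence of sums and cuts to a positive law $P$ on $\mathbf O$. From the last table it returns the conditional law of $\mathbf Y$ given $\mathbf Z$ and the uncut mutable variables. Thus $\varphi(P)$ is a table in $(\mathbf y,\mathbf z,\mathbf m)$.

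There are finitely many formulas, and each is a rational function of $P$.

> **Algorithm 1: Graph-Free Surgery**
>
> **Input:** laws $P^0,P^1$ of two environments, and sets $\mathbf M,\mathbf Y,\mathbf Z$.
>
> 1. For each formula $\varphi$: if $\varphi(P^0)=\varphi(P^1)$, return $\varphi(P^0)$.
> 2. Return FAIL.

As in the original method, one may run this for each $\mathbf Z$ and choose among the answers by validation loss. The essential property of formulas is that they are nearly correct on nearly experimental data.

**Proposition 1.** *Let $P$ be the law of any environment of any model. Let $\Phi_{\mathbf m}$ be the law of $(\mathbf Y,\mathbf Z)$ given the uncut mutable variables in the last table of a formula, with all mutable variables at $\mathbf m$. Then*
$$|\Phi_{\mathbf m}(\mathbf y,\mathbf z)-P_{\mathbf m}(\mathbf y,\mathbf z)|\le 1-P(\mathbf M=\mathbf m).$$

*Proof.* Write $q/k$ and $k$ in (2) as products of conditionals, and sum over the variables in reverse order. This shows that $q'$ is a distribution. Keeping a single term of $\sum_{x_M}k$ shows that $q'\ge q$. Summation preserves inequalities, and conditioning only increases entries. Hence $\Phi_{\mathbf m}(\mathbf y,\mathbf z)\ge P(\mathbf y,\mathbf z,\mathbf m)$. The law $P_{\mathbf m}$ obeys the same bound, because the deleted mechanisms are at most one. Two distributions that dominate a common vector of mass $P(\mathbf M=\mathbf m)$ differ by at most the missing mass. ∎

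### 3.3 Soundness and Completeness

Proofs are in Appendix B.

**Theorem 1 (Soundness).** *Fix any model, and let $P^1$ arise from a random shift. Almost surely, every formula with $\varphi(P^0)=\varphi(P^1)$ satisfies $\varphi(P^0)=P_{\mathbf M}(\mathbf Y\mid\mathbf Z)$.*

The next definition describes when an answer is obtained. It refers to the true diagram, which the algorithm never sees.

**Definition 3 (Core criterion).** Starting from $\mathcal G$, repeatedly delete

1. a childless vertex outside $\mathbf M\cup\mathbf Y\cup\mathbf Z$, or
2. a mutable vertex with no child in its own district.

The vertices that remain form the *core* $\mathbf R$. Call the vertices of $\mathbf R\setminus(\mathbf M\cup\mathbf Z)$ *free*. Link two districts of $\mathcal G[\mathbf R]$ if their families share a free vertex. A district is *relevant* if a chain of links, possibly empty, joins it to a district whose family meets $\mathbf Y$. The *core criterion* holds if no relevant district meets $\mathbf M$.

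A deletable vertex stays deletable, so the core is unique and the criterion takes polynomial time to check.

**Theorem 2 (Sufficiency).** *If $\mathcal G$ satisfies the core criterion, Algorithm 1 answers for every model with diagram $\mathcal G$ and every shift.*

For the converse we give the learner much more data. Fix any $E\ge1$. Each mutable variable has its source mechanism and $E$ others, and the learner sees the laws of all $(E+1)^{|\mathbf M|}$ combinations.

**Definition 4 (Sound learner).** A *learner* is a Borel map from these laws to a table or FAIL. It is *sound* if, for every model with finite hidden variables and almost every choice of the free shifts, it returns the true query or FAIL.

Algorithm 1, applied to the source and one environment in which all of $\mathbf M$ is shifted, is sound. A *canonical model* for $\mathcal G$ has one independent hidden *edge variable* for each bidirected edge, and $U_V$ lists those at $V$.

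**Theorem 3 (Completeness).** *Suppose $\mathcal G$ violates the core criterion. Consider its canonical models whose edge variables have $\ell\ge(E+1)^{|\mathbf M|}|\mathcal X|$ states. Every sound learner returns FAIL for Lebesgue-almost every such model and choice of free shifts.*

So for each diagram and query, either two environments always suffice, or no finite number of environments suffices outside a null set.

## 4 CONNECTIONS WITH EXISTING APPROACHES

### 4.1 Relationship with Graph Surgery and Graph Pruning

A cut with $M$ ordered last and $\mathbf K=\{M\}$ simply marginalizes $M$. Every conditional $P(T\mid\mathbf W)$ with $T\notin\mathbf M$ is therefore a formula, so Algorithm 1 recovers all stable pruning estimators. It often matches surgery with a known diagram as well.

**Corollary 1.**

*(a) If no bidirected edge touches $\mathbf M$, every query satisfies the core criterion.*

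*(b) Let $\mathbf M=\{M\}$ and $\mathbf Z=\emptyset$. The criterion holds if and only if, in the subgraph induced by $\mathbf Y$ and its ancestors, no bidirected path joins $M$ to one of its children.*

*(c) The query $P_M(\mathbf O\setminus\{M\})$ satisfies the criterion if and only if it is identifiable given $\mathcal G$.*

*Proof.* In (a), rule 2 deletes all of $\mathbf M$. In (b), first delete the non-ancestors of $\mathbf Y$. If no such path exists, $M$ is deleted too. Otherwise nothing more can be deleted, and a directed path from that child to $\mathbf Y$ makes the district of $M$ relevant. For (c), Tian and Pearl (2002a) prove that this query is identifiable exactly when no bidirected path joins $M$ to a child. ∎

Tian and Pearl introduced the condition in (b) as a sufficient condition for identifiability. Our results show that it is the exact condition for learning without the graph.

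### 4.2 Relationship with Causal Discovery

Add an environment indicator $S\to M$ to the front-door diagram. The only conditional independence it implies is $S\perp L\mid M$, and this remains so after adding $M\to T$, which destroys identifiability. Identification from a partial ancestral graph therefore cannot return (1). Learners that assume faithfulness may answer some queries that violate the core criterion. By Theorem 3, if they do so generically, they err with positive probability on some model.

Faithfulness also gives no uniform guarantees (Robins et al., 2003). A random shift does, because the probability is now taken over the shift as well as the sample. Let $\hat P^0,\hat P^1$ be empirical laws from $n$ independent samples each, with one added to every count.

**Theorem 4 (Uniform error bound).** *Fix the state spaces, the query, and $\gamma,\alpha,\beta>0$. There are $C,\kappa>0$ such that the following holds for every model whose mechanisms are at least $\gamma$, and every random tilt whose weights have density at most $\beta$. With probability at least $1-\alpha$, every formula satisfies*
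$$\|\varphi(\hat P^0)-P_{\mathbf M}(\mathbf Y\mid\mathbf Z)\|_\infty\le C\left(\|\varphi(\hat P^0)-\varphi(\hat P^1)\|_\infty+n^{-1/2}\right)^{\kappa}.$$
*If the core criterion holds, then on the same event the formula with the smallest discrepancy has error at most $Cn^{-\kappa/2}$.*

The observed discrepancy thus bounds the causal error, with constants that do not depend on the graph or the hidden variables. The mutable set, our last piece of prior knowledge, can often be dropped too.

**Proposition 2.** *Suppose $P_{\mathbf M}(\mathbf O\setminus\mathbf M)$ satisfies the core criterion, and the random shift is free or a tilt. For each $\mathbf X\subsetneq\mathbf O$, run Algorithm 1 on $P_{\mathbf X}(\mathbf O\setminus\mathbf X)$ as if $\mathbf X$ were the mutable set. Almost surely, $\mathbf M$ is the smallest set that receives an answer, and that answer is $P_{\mathbf M}$.*

## 5 EXAMPLES

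The first five rows below are the diagrams of Subbaswamy et al. (2019).

| Diagram | Query | Reduction | Criterion |
|---|---|---|---|
| Diagnosis: $T\leftrightarrow A$, $T\to C\leftarrow A$ | $P_A(T,C)$ | cut $A$ | holds |
| Same graph, target shift | $P_T(A,C)$ | cut $T$ | holds |
| Front-door | $P_M(L,T)$ | cut $M$ | holds |
| Bike sharing (their Figure 2b) | $P_{T,H,W}(F,R)$ | cut $T$, then $H$ and $W$ | holds |
| $X\to T\to Y$, $X\leftrightarrow T$ | $P_X(Y\mid T)$ | $\{X,T\}$ is not relevant | holds |
| Napkin: $W\to X\to M\to T$, $M\leftrightarrow W\leftrightarrow T$ | $P_M(T)$ | $\{W,M,T\}$ is relevant | fails |

Given the napkin diagram, the query is identified by
$$\frac{\sum_wP(t,m\mid w,x)P(w)}{\sum_wP(m\mid w,x)P(w)}.$$
Invariance cannot certify this expression. Consider a different model in which $W$ is a fair bit, $X=W$ with probability $0.9$, $M$ depends only on $X$, and $T=W\oplus X$ with probability $0.9$. The expression equals $1/2$ for every $x$ and in every environment, yet $P_m(T=1)=0.18$. Theorem 3 says more: on generic napkin data, no sound procedure of any kind can answer.

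## 6 CONCLUSION

One random shift can replace the causal diagram in graph surgery, without faithfulness, and the core criterion says exactly for which queries. The results assume finite observed variables and a shift that affects all of $\mathbf M$ and nothing else. Like the original algorithm, ours performs an exhaustive search. Faster searches, continuous variables and the best exponent in Theorem 4 remain open.

## References

- Bhattacharya, R. and Nabi, R. (2022). On testability of the front-door model via Verma constraints. *UAI*.
- Bhattacharya, R., Nabi, R. and Shpitser, I. (2022). Semiparametric inference for causal effects in graphical models with hidden variables. *JMLR* 23.
- Bhattacharya, R., Ocelli, I. and Westling, T. (2026). Robust weighted triangulation of causal effects under model uncertainty. arXiv:2603.01119.
- Chen, L. and Mooij, J. (2026). Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301.
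- De Bartolomeis, P., Kostin, J., Abad, J., Wang, Y. and Yang, F. (2025). Doubly robust identification of treatment effects from multiple environments. arXiv:2503.14459.
- Entner, D., Hoyer, P. and Spirtes, P. (2013). Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*.
- Evans, R. (2018). Margins of discrete Bayesian networks. *Annals of Statistics* 46.
- Heckman, J. (1990). Varieties of selection bias. *American Economic Review* 80.
- Jaber, A., Ribeiro, A., Zhang, J. and Bareinboim, E. (2022). Causal identification under Markov equivalence: calculus, algorithm, and completeness. *NeurIPS*.
- Karlsson, R. and Krijthe, J. (2023). Detecting hidden confounding in observational data using multiple environments. *NeurIPS*.
- Kühne, L., Schur, F. and Peters, J. (2026). Prediction-intervention games and invariant sets. arXiv:2605.16828.
- Liu, M., Zheng, X., Sun, X., Fang, F. and Wang, Y. (2023). Which invariance should we transfer? A causal minimax learning approach. *ICML*.
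- Manski, C. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80.
- Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- Peters, J., Bühlmann, P. and Meinshausen, N. (2016). Causal inference by using invariant prediction. *JRSS B* 78.
- Robins, J., Scheines, R., Spirtes, P. and Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika* 90.
- Rojas-Carulla, M., Schölkopf, B., Turner, R. and Peters, J. (2018). Invariant models for causal transfer learning. *JMLR* 19.
- Shah, A., Shanmugam, K. and Ahuja, K. (2022). Finding valid adjustments under non-ignorability with minimal DAG knowledge. *AISTATS*.
- Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- Subbaswamy, A., Chen, B. and Saria, S. (2022). A unifying causal framework for analyzing dataset shift-stable learning algorithms. *Journal of Causal Inference* 10.
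- Subbaswamy, A. and Saria, S. (2020). I-SPEC: an end-to-end framework for learning transportable, shift-stable models. arXiv:2002.08948.
- Subbaswamy, A., Schulam, P. and Saria, S. (2019). Preventing failures due to dataset shift: learning predictive models that transport. *AISTATS*.
- Tian, J. and Pearl, J. (2002a). A general identification condition for causal effects. *AAAI*.
- Tian, J. and Pearl, J. (2002b). On the testable implications of causal models with hidden variables. *UAI*.

# Appendix

## A Background Results

**Lemma 1 (Tian and Pearl, 2002a,b).** *In a model with diagram $\mathcal G$, the kernel $Q[\mathbf B]$ depends only on $fa(\mathbf B)$, and:*

1. *$Q[\mathbf B]=\prod_{\mathbf D}Q[\mathbf D]$ over the districts of $\mathcal G[\mathbf B]$.*
2. *$\sum_{x_V}Q[\mathbf B]=Q[\mathbf B\setminus\{V\}]$ if $V\in\mathbf B$ has no child in $\mathbf B$.*
3. *For a district $\mathbf D$ and a topological ordering of $\mathbf B$, $Q[\mathbf D]=\prod_{V\in\mathbf D}Q[\mathbf B](x_V\mid\text{predecessors of }V)$.*

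A vertex set is *reachable* if it arises from the full vertex set by repeatedly passing to a district of the current set, or deleting a vertex with no child in it. A law is *nested Markov* if it extends to kernels $q_{\mathbf B}$, one for each reachable $\mathbf B$, that depend only on $fa(\mathbf B)$ and satisfy properties 1 and 2.

**Lemma 2 (Evans, 2018).** *For an ADMG with finite observed state spaces, the set of laws of canonical models with unrestricted edge variables has the same dimension as the set of nested Markov laws.*

## B Proofs

### B.1 Soundness and Sufficiency

**Proof of Theorem 1.** For each formula, $\lambda\mapsto\varphi(P^\lambda)-\varphi(P^0)$ is analytic on the connected set $\Lambda$. It therefore vanishes either everywhere or only on a null set. There are finitely many formulas, so almost surely each one that passes the test is constant on $\Lambda$, with value $\varphi(P^0)$.

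Fix $\mathbf m$ and choose $\lambda_j$ with $P^{\lambda_j}(\mathbf M=\mathbf m)\to1$. Since $P_{\mathbf m}(\mathbf z)>0$, Proposition 1 gives $\varphi(P^{\lambda_j})(\mathbf y,\mathbf z,\mathbf m)\to P_{\mathbf m}(\mathbf y\mid\mathbf z)$. Hence the constant is the query. ∎

**Proof of Theorem 2.** Follow the deletions in Definition 3. For rule 1 use a sum. For rule 2 use a cut, with a topological ordering and with $\mathbf K$ the current district of $M$. If the current table is $Q[\mathbf B]$, Lemma 1 gives $k=Q[\mathbf K]$ and
$$q'=Q[\mathbf B\setminus\mathbf K]\,Q[\mathbf K\setminus\{M\}]=Q[\mathbf B\setminus\{M\}].$$
So in each environment the last table is that environment's $Q[\mathbf R]$.

Split $Q[\mathbf R]$ into the product over relevant districts and the product over the others. The two products share no free variable, and the second does not involve $\mathbf Y$. The second therefore cancels from the conditional law of $\mathbf Y$ given $\mathbf Z$ and $\mathbf M\cap\mathbf R$. The first contains no mutable mechanism. Hence this formula has the same value in all environments. ∎

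### B.2 Completeness

We embed the canonical models in a larger family whose data have the same dimension, but in which the query can move while the data stay fixed.

Write $(\theta,\eta)$ for the canonical parameters. Here $\theta$ contains the laws of the edge variables and the non-mutable mechanisms, and $\eta$ contains the $E+1$ tables of each mutable variable. The data form a polynomial map $\omega(\theta,\eta)$. Let $d$ be its maximal rank, which is attained almost everywhere.

Call a district of $\mathcal G[\mathbf R]$ *blocked* if it meets $\mathbf M$. For blocked $\mathbf K$, let $\mathbf H_{\mathbf K}=\mathbf K\setminus pa(\mathbf K)$ be its set of *sinks*. By deletion rule 2, no sink is mutable. Let $V_{\mathbf K}$ be the last member of $\mathbf K$ in a fixed topological ordering. It is a sink, and it comes after all of $pa(\mathbf K)$.

Label two states of each variable $0$ and $1$. Put $\chi(x)=\mathbb 1\{x=0\}-\mathbb 1\{x=1\}$ and $\chi_{\mathbf J}=\prod_{V\in\mathbf J}\chi(x_V)$. For each state $b$ choose a state $b'\neq b$, and put $e_b(x)=\mathbb 1\{x=b\}-\mathbb 1\{x=b'\}$.

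**The enlarged family.** For each blocked $\mathbf K$ and each value $a$ of $pa(\mathbf K)$, introduce a real parameter $g_{\mathbf K}(a)$ and two *gadgets*:

- $(\mathbf K,a,+)$, with support $\mathbf K\setminus\mathbf M$;
- $(\mathbf K,a,-)$, with support $\mathbf K$.

A gadget $j$ with support $\mathbf C_j$ has hidden signs $(W_{j,V})_{V\in\mathbf C_j}$. They are uniform subject to having product $1$, and independent of all other hidden variables. Each variable sees only its own signs.

Fix a small $\varepsilon>0$. A non-mutable $V\in\mathbf K$ receives the mechanism $p_V+\sum_jW_{j,V}f_{j,V}$, where for $j=(\mathbf K,a,\pm)$,
$$f_{j,V}=\begin{cases}\varepsilon\,e_{a_V}(x_V),&V\notin\mathbf H_{\mathbf K},\\ \varepsilon\,\chi(x_V),&V\in\mathbf H_{\mathbf K}\setminus\{V_{\mathbf K}\},\\ \pm\,\varepsilon^{1-|\mathbf C_j|}\,g_{\mathbf K}(a)\,\mathbb 1\{x_{pa(\mathbf K)}=a\}\,\chi(x_V),&V=V_{\mathbf K}.\end{cases}$$
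Each $f_{j,V}$ sums to zero over $x_V$, and the new edges into $V_{\mathbf K}$ create no cycle. Other non-mutable variables keep their mechanisms. Each mutable variable receives $E+1$ arbitrary positive tables in its old inputs and its signs; collect these in $\eta'$.

The parameters $(\theta,g,\eta')$ range over the open set where all mechanisms are positive. Each such point is a model together with $E$ free shifts. Write $\omega'$ for the data map and $Q'$ for the kernels.

**Lemma 3.**

*(a) The rank of $\omega'$ is at most $d$ everywhere.*

*(b) Near any positive $(\theta,\eta)$, for small enough $\varepsilon$ and then small enough $g$, there is a smooth map $\iota$ with $\omega'(\theta,g,\iota(\eta))=\omega(\theta,\eta)$.*

*(c) In the enlarged model, the post-surgery law of $\mathbf R\setminus\mathbf M$ is*
$$\prod_{\mathbf D\text{ unblocked}}Q[\mathbf D]\ \prod_{\mathbf K\text{ blocked}}\Big(Q[\mathbf K\setminus\mathbf M]+\chi_{\mathbf H_{\mathbf K}}\,g_{\mathbf K}(x_{pa(\mathbf K)})\Big).\tag{3}$$

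*Proof.* Fix an environment and expand each mutable table as a multilinear polynomial in its signs. Write $p_M$ for the constant coefficient and $f_{j,M}$ for the coefficient of $W_{j,M}$.

Now expand $Q'[\mathbf B]$ and average over the signs. A term survives only if it uses all or none of the signs of each gadget. Every gadget of $\mathbf K$ has $V_{\mathbf K}$ in its support, and the mechanism of $V_{\mathbf K}$ is affine in its signs. So a surviving term uses at most one gadget of $\mathbf K$.

A set $\mathbf B$ reachable in $\mathcal G$ either contains $\mathbf K$ or omits a sink of $\mathbf K$. Indeed, while the current set contains $\mathbf K$, passing to a district keeps all of $\mathbf K$ or none of it, and a childless member of $\mathbf K$ is a sink. If a sink is omitted, no gadget of $\mathbf K$ survives. For reachable $\mathbf B$ we thus have
$$Q'[\mathbf B]=\mathbb E\Big[\prod_{\mathbf K\subseteq\mathbf B}\psi_{\mathbf K}\prod_{\text{other }V\in\mathbf B}p_V\Big],\qquad \psi_{\mathbf K}=\prod_{V\in\mathbf K}p_V+\sum_j\prod_{V\in\mathbf C_j}f_{j,V}\prod_{V\in\mathbf K\setminus\mathbf C_j}p_V.\tag{4}$$
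The sum is over the gadgets of $\mathbf K$, and the expectation is over the edge variables.

(a) The factor $\psi_{\mathbf K}$ depends only on $fa(\mathbf K)$ and $U_{\mathbf K}$, and $\mathbf K$ lies within one district of $\mathcal G[\mathbf B]$. So $Q'[\mathbf B]$ depends only on $fa(\mathbf B)$ and has property 1 of Lemma 1. Summing $\psi_{\mathbf K}$ over a sink $V$ kills every gadget term, since $x_V$ enters such a term only through $\chi(x_V)$. This gives property 2.

Add a root $S_M\to M$ with $E+1$ states for each mutable variable, selecting its table. With independent laws on these roots, the data define a joint law on the extended graph. We have just shown that this law is nested Markov.

Consider the canonical models of the extended graph. The data are a mixture over the value of any one edge variable. Applying Carathéodory's theorem to each edge variable in turn shows that $\ell$ states generate all canonical laws. These therefore have dimension $d+E|\mathbf M|$, where the second term counts the laws of the roots. By Lemma 2, the nested Markov laws have this dimension too. Hence $\operatorname{rank}\omega'+E|\mathbf M|\le d+E|\mathbf M|$.

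(b) For $M\in\mathbf K$, let $\iota$ send each table $p_M$ to
$$p_M(x_M\mid\cdot)+\varepsilon\sum_aW_{(\mathbf K,a,-),M}\;p_M(a_M\mid\cdot)\,e_{a_M}(x_M).$$
Leave the tables of mutable variables outside the core unchanged. In (4), the gadgets $(\mathbf K,a,\pm)$ then contribute
$$\pm\,g_{\mathbf K}(a)\,\mathbb 1\{x_{pa(\mathbf K)}=a\}\,\chi_{\mathbf H_{\mathbf K}}\prod_{M\in\mathbf K\cap\mathbf M}p_M.$$
These cancel in every environment.

(c) In $Q'[\mathbf O\setminus\mathbf M]$ only the $+$ gadgets can survive. So $\mathbf K$ contributes the factor $\prod_{V\in\mathbf K\setminus\mathbf M}p_V+\chi_{\mathbf H_{\mathbf K}}g_{\mathbf K}$. Sum out the non-mutable vertices outside $\mathbf R$ in their order of deletion; each appears in no remaining factor but its own. Factorizing over the districts of $\mathcal G[\mathbf R]$ gives (3). ∎

**Lemma 4.** *Suppose the core criterion fails. For almost every $\theta$, the conditional law of $\mathbf Y$ under (3), at $\mathbf m=0$ and $\mathbf z=0$, is a nonconstant rational function of $g$.*

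*Proof.* After clearing denominators, constancy in $g$ is a system of polynomial identities. If it held for a positive measure set of $\theta$, it would hold for all real parameter values. We refute it on a convenient subfamily.

Divide the core into *blocks*, each of which *owns* some variables and may *read* others.

- Each vertex $V$ of an unblocked district is a block. It owns $V$ if $V$ is free. It may read its free parents and the edge variables joining it to its district.
- Each blocked district $\mathbf K$ is a block. It owns its free sinks and may read the free members of $pa(\mathbf K)$.
- An extra block $0$ owns nothing and may read $\mathbf Y$.

Introduce an indeterminate $c_{b,\mathbf J}$ for each block $b$ and each set $\mathbf J$ of variables it may read. Support all variables on $\{0,1\}$. Make the edge variables uniform, and give the members of each $\mathbf K\setminus\mathbf M$ uniform mechanisms. On binary arguments, set
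$$p_V=\tfrac12\Big(1+\chi(x_V)\sum_{\mathbf J}c_{V,\mathbf J}\chi_{\mathbf J}\Big),\qquad g_{\mathbf K}=2^{-|\mathbf K\setminus\mathbf M|}\sum_{\mathbf J}c_{\mathbf K,\mathbf J}\chi_{\mathbf J}$$
for unblocked $V$ and blocked $\mathbf K$, with $g_{\mathbf K}=0$ elsewhere. Define
$$F(c)=\operatorname{avg}\prod_b\Big(1+\chi_{\mathrm{own}(b)}\sum_{\mathbf J}c_{b,\mathbf J}\chi_{\mathbf J}\Big),$$
where the average is over binary values of the free variables and edge variables.

The polynomial $F$ has constant term $1$ and degree at most one in each block. A monomial $\prod_bc_{b,\mathbf J_b}$, over some set of blocks, occurs in $F$ exactly when it is *balanced*. This means that each variable appears an even number of times among the sets $\mathrm{own}(b)$ and $\mathbf J_b$ of those blocks.

Let $F^0$ be $F$ with block $0$ set to zero, let $F^*$ be $F$ with all blocked districts set to zero, and let $F^{0*}$ have both set to zero. The ratio $F/F^0$ is the conditional mean of $1+\sum_{\mathbf J}c_{0,\mathbf J}\chi_{\mathbf J}$ under (3). Constancy in $g$ would give
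$$F\,F^{0*}=F^*F^0.$$
Let $F_1$ be the irreducible factor of $F$ involving block $0$; it exists because $c_{0,\emptyset}$ occurs in $F$. It cannot divide $F^0$, so it divides $F^*$. Call a block *near* if it occurs in $F_1$, and *far* otherwise. Then block $0$ is near and every blocked district is far.

By the degree bound, $F_1$ and $F/F_1$ involve disjoint blocks, and $F/F_1$ has a nonzero constant term. Consequently:

$(\ast)$ *The near part of a balanced monomial is balanced.*

Every owned variable may be read by some other block. If it lies in $\mathbf Y$, use block $0$. Otherwise it has a child in the core, by deletion rule 1, and this child lies in a different block. Assign each owned variable to any one of its readers, and let $\mathbf J_b$ be the set assigned to $b$. The resulting monomial over all blocks is balanced. By $(\ast)$, each owner is on the same side as its assigned reader. The assignment was arbitrary, so each owner is on the same side as all readers of its variables.

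If two blocks may read a variable that has no owner, add it to both of their sets $\mathbf J_b$. The monomial stays balanced, so $(\ast)$ puts these two blocks on the same side too.

Thus any two blocks that own or may read a common variable are on the same side. Edge variables connect the blocks within an unblocked district, shared free vertices connect linked districts, and $\mathbf Y$ connects block $0$ to each district whose family meets $\mathbf Y$. So every relevant district is near. Some relevant district is blocked, which is a contradiction. ∎

**Proof of Theorem 3.** Suppose a sound learner answers on a set of canonical parameters of positive measure. Choose a point $(\theta_0,\eta_0)$ such that

- $\omega$ has rank $d$ there;
- Lemma 4 applies to $\theta_0$;
- every neighborhood of the point meets that set in positive measure.

Choose $\varepsilon$ as in Lemma 3(b). By Lemma 4, some entry $\tau(\theta,g)$ of the query has a nonzero $g$-gradient at $(\theta_0,g_0)$, for some arbitrarily small $g_0$. Put $\xi=(\theta_0,g_0,\iota(\eta_0))$.

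By Lemma 3(b), $\omega'$ has rank at least $d$ at $\xi$. By Lemma 3(a), it then has constant rank $d$ near $\xi$. It is therefore locally a submersion onto a $d$-dimensional manifold $\Sigma$. By (b) again, $\omega$ is locally a submersion into $\Sigma$. Preimages of null sets under submersions are null. So the learner answers on a non-null subset of every neighborhood of $\omega'(\xi)$ in $\Sigma$.

Changing $g$ at $\xi$ leaves $\omega'$ fixed and changes $\tau$ to first order. Hence $(\omega',\tau)$ is a submersion into $\Sigma\times\mathbb R$ at $\xi$, and in local coordinates it is a projection. For each data point at which the learner answers, only one value of $\tau$ makes the answer correct. By Fubini's theorem, the learner is wrong on a set of parameters $(\theta,g,\eta')$ of positive measure.

On the other hand, fixing $\theta$, $g$ and the source tables fixes a model, and the remaining tables are its free shifts. Soundness and Fubini's theorem make the same set null. This is a contradiction. ∎

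### B.3 Finite Samples and Unknown Mutable Variables

Let $\Delta$ be the product of the closed simplices containing the weights $w=(w_M)$. Call a function of $w$ *tame* if it is holomorphic and bounded on a complex neighborhood of $\Delta$, and is real and bounded below by a positive constant on $\Delta$. The neighborhood and both bounds may depend only on $\gamma$ and the state spaces.

**Lemma 5.** *Apply any sequence of sums and cuts to $P^w$, allowing any variable to be cut. Each entry of the resulting table on $\mathbf B$ is $\prod_{M\in\mathbf M\cap\mathbf B}w_M(x_M)$ times a tame function.*

*Proof.* The denominators $\sum_cw_M(c)p_M(c\mid\cdot)$ lie in $[\gamma,1]$ on $\Delta$. They have modulus at least $\gamma/2$ within $\ell_1$-distance $\gamma/2$ of $\Delta$. Taking the expectation over the hidden variables proves the claim for $P^w$.

Tame functions are closed under sums, products and averages $\sum_bw_M(b)h_b$. They are closed under quotients after shrinking the neighborhood, by Cauchy's estimates. So margins keep the stated form. The conditional of $V$ given other variables is then tame, times $w_V(x_V)$ if $V$ is mutable. It follows that (2) keeps the form too. ∎

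**Lemma 6.** *Let $h$ be holomorphic on the complex $r$-neighborhood of $[0,1]$, with $|h|\le1$ and $h(0)\ne0$. Then $\int_0^1\log(1/|h(t)|)\,dt\le C_r\log(1/|h(0)|)$.*

*Proof.* This is a standard estimate. Map the neighborhood conformally onto the unit disc, fixing $0$ with positive derivative. By symmetry, $[0,1]$ goes to an interval $[0,s]$ with $s<1$, with bounded distortion.

Factor $h$ into a Blaschke product and a zero-free function of modulus at most one. Harnack's inequality handles the latter. A zero $a$ contributes $\log(1/|a|)\ge1-|a|$ at the origin, and contributes
$$\tfrac12\log\left(1+\frac{(1-|a|^2)(1-t^2)}{|t-a|^2}\right)$$
at $t$. If $|a|\ge(1+s)/2$, this is $O(1-|a|)$ uniformly on $[0,s]$. Otherwise its integral is bounded, and $1-|a|$ is bounded below. Summing over the zeros completes the proof. ∎

**Proof of Theorem 4.** Fix a formula and an entry $(\mathbf y,\mathbf z,\mathbf m)$. Let $h(w)$ be that entry of $\varphi(P^w)-\varphi(P^0)$. The weights cancel in the final conditioning. So by Lemma 5, $h$ extends holomorphically to a fixed neighborhood of $\Delta$, with $|h|<C_0$.

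Let $v$ be the vertex of $\Delta$ concentrated on $\mathbf m$. By Proposition 1 and continuity, $|h(v)|$ is the error of this entry of $\varphi(P^0)$. Assume it is nonzero. Apply Lemma 6 to $h/C_0$ on each segment from $v$ to the far boundary of $\Delta$, and integrate in polar coordinates about $v$. Since the density is at most $\beta$,
$$\mathbb E\log\frac{C_0}{|h(w)|}\le C_1\log\frac{C_0}{|h(v)|}.$$
By Markov's inequality, $|h(v)|\le C_0(|h(w)|/C_0)^{\delta/C_1}$ with probability at least $1-\delta$. Take a union bound over all formulas and entries. For some $\kappa\in(0,1]$, with probability at least $1-\alpha/3$, every formula satisfies
$$\|\varphi(P^0)-P_{\mathbf M}(\mathbf Y\mid\mathbf Z)\|_\infty\le C_2\|\varphi(P^0)-\varphi(P^w)\|_\infty^\kappa.$$

With probability at least $1-\alpha/3$, all weights exceed a fixed positive constant. Both laws are then uniformly positive, and formulas are uniformly Lipschitz near them. By Hoeffding's inequality, outside a further event of probability $\alpha/3$, using the empirical laws changes each formula by $O(n^{-1/2})$. Small $n$ is absorbed into $C$. This proves the first claim.

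Under the core criterion, the formula from Theorem 2 has population discrepancy zero. The smallest empirical discrepancy is therefore $O(n^{-1/2})$, which proves the second claim after enlarging $C$. ∎

**Proof of Proposition 2.** Theorems 1 and 2 show that $\mathbf X=\mathbf M$ almost surely receives the correct answer. Suppose $M\in\mathbf M\setminus\mathbf X$, and let $\varphi$ be a formula for $P_{\mathbf X}(\mathbf O\setminus\mathbf X)$. By Lemma 5, each entry of $\varphi(P^w)$ is at most a constant times $w_M(x_M)$. It therefore tends to zero with that weight, whereas $\varphi(P^0)$ is positive.

So $\varphi(P^\lambda)-\varphi(P^0)$ does not vanish identically on tilts, nor on free shifts, which include them. By analyticity, $\varphi$ almost surely fails the test. Hence every set that receives an answer contains $\mathbf M$. ∎
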